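\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\col}{col}
\newcommand{\diag}[1]{{\rm D}({#1})}
\newcommand{\T}{{\sf T}}

\begin{document}

\title{A Short Proof of the Existence Condition\\for Hierarchical Model Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Sasahara, Ishizaki, Imura, Sandberg, and Johansson that decides when a clustered network system has a hierarchical model decomposition, together with their description of all such decompositions.
The setting is theirs: a linear time-invariant network whose components share input and output matrices within each cluster.
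We substitute the superposed local and global states into the network equation and read off the residual.
The steps are reversible, so the two separate necessity arguments of the original proof are not needed.
We also prove the accompanying stabilization theorem for linear subcontrollers without any algebraic characterization of functional observers.
That theorem needs one correction, namely that the global measurement be averaged, not summed, over each cluster.
With this scaling the network state converges to zero, and the closed loop is internally stable exactly when the observers are detectable.
A three-component example shows that the scaling cannot be omitted.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{arge} network systems are often run by several operators, and each of them may wish to retune a subcontroller without consulting the rest.
\emph{Distributed design}~\cite{Langbort} asks for guarantees that survive such independent decisions.
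The question is delicate for \emph{glocal (global/local)} controllers~\cite{Hara}, because one coordinating subcontroller then acts on the same components as all the local ones.

Sasahara, Ishizaki, Imura, Sandberg, and Johansson~\cite{Source} answered it by means of \emph{hierarchical model decomposition}.
This is a cascade in which one local model per cluster drives a global model, and whose states add up to the state of the network.
Their main theorem~\cite[Theorem~1]{Source} characterizes, through controllable subspaces, the networks that have such a cascade.
It is proved jointly with a description of all the cascades~\cite[Theorem~2]{Source}, and it is put to use through an observer-based stabilization theorem~\cite[Theorem~3]{Source}.

The purpose of this paper is to simplify the proofs of these results.
Our starting point is that the superposed state satisfies the network equation up to a residual, which is linear in the state of the cascade.
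The cascade is a decomposition exactly when this residual is zero, and the existence condition says exactly that it can be made zero.

The contributions are the following.
First, we prove the existence and representation theorems, with their hypotheses and conclusions unchanged, from this one identity.
Second, we prove the stabilization theorem for linear time-invariant subcontrollers by following a single trajectory down the cascade.
The argument uses the convergence property that defines a functional observer and no matrix equations for it.
Third, we verify the explicit observer of~\cite{Source}, under the same stability assumptions as there, by two decoupled error equations.
Finally, we show by example that the stabilization theorem as printed in~\cite{Source} lacks a division of the global measurement by the cluster sizes.
We prove it with this division, and we show that detectability of the observers is the exact requirement for internal stability.
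The clustering algorithm and the robust extension in~\cite{Source} are outside our scope.

\subsection*{Related work}

Hierarchical model decomposition extends the state-space expansion of retrofit control~\cite{Retrofit}.
The paper~\cite{Source} has a conference predecessor~\cite{CDC} and a later journal version~\cite{Journal}.
All theorem numbers, comparisons, and corrections below refer to the arXiv text of November 2020, and we have not compared the proofs in the other two versions.

The proof of the existence and representation theorems in~\cite{Source} is already elementary.
It has four parts:
(a) necessity of the subspace condition, by the matrix exponential and a limit of difference quotients;
(b) solvability of the matrix equations under that condition;
(c) sufficiency of the matrix equations, by an error system;
and (d) their necessity, by part (a) and a second error system built with a pseudoinverse.
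Parts (a) and (d) are written out for the global model, and the local models are left to analogy.
We keep the content of (b) and (c), show that both can be reversed, and thereby remove (a) and (d) while treating all the models at once.
The residual matrices are not new, since they appear in~\cite[Sec.~V]{Source} as a measure of approximation error.
The underlying principle, that a linear map carries trajectories to trajectories exactly when it intertwines the system matrices, is classical in aggregation~\cite{Aoki} and in the inclusion principle~\cite{Ikeda}.
The view of a controllable subspace as a smallest invariant subspace is standard in geometric control~\cite{Wonham}.
Our gain is therefore one of economy, obtained with known tools.

For stabilization, \cite{Source} invokes the observer conditions of Fortmann and Williamson~\cite{Fortmann}, obtains an auxiliary matrix satisfying three identities, and uses it to bring the closed loop into triangular form.
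Other separation principles for functional observers are given in~\cite{Montanari,Fernando}.
We retain the cascade idea of~\cite{Source}, but replace the algebra with the linear case of the converging-input converging-state property, a familiar tool for cascades~\cite{Sontag}.
No result of the works cited here is assumed in our proofs beyond textbook linear systems theory.

\subsection*{Organization and Notation}

Sec.~\ref{sec:prob} introduces a small example and the general model.
Sec.~\ref{sec:hier} states the theorems and explains their proofs informally.
Sec.~\ref{sec:num} tests the hypotheses of the stabilization theorem, and Sec.~\ref{sec:conc} concludes.
The complete proofs are collected in the Appendix.

We write $\mathbf{1}_r$ for the all-ones vector in $\mathbb{R}^r$, $\otimes$ for the Kronecker product, $\col(\cdot)$ for vertical stacking, and $\diag{\cdot}$ for a block diagonal matrix.
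The controllable subspace $\mathcal{R}(A,B):=\sum_{k\geq0}\im A^kB$ is the smallest $A$-invariant subspace containing $\im B$.
Inputs are locally integrable.
A linear closed loop is internally stable if its state matrix is Hurwitz, or equivalently, if all its trajectories tend to zero.
Limits of signals are taken as $t\to\infty$.

\section{Problem Formulation}
\label{sec:prob}

\subsection{Motivating Example}
\label{subsec:ex}

Take three scalar components governed by
\begin{equation}\label{eq:ex}
 \dot{x}=Ax+u,\quad y=x,\quad
 A=\begin{bmatrix}-2&0&1\\0&-2&1\\1&1&-3\end{bmatrix},
\end{equation}
and group them into the clusters $\{1,2\}$ and $\{3\}$.
Call a vector \emph{synchronized} if it is constant on each cluster.
The matrix $A$ maps synchronized vectors to synchronized vectors.
Moreover, each of its columns is a vector supported on that column's own cluster plus a synchronized vector.
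For instance,
\[
 \col(1,1,-3)=\col(0,0,-3)+\col(1,1,0).
\]
These two properties turn out to be all that the existence condition requires.

\subsection{System Description}

We use the model of~\cite{Source}.
There are $N$ clusters, and the $i$th consists of $r_i$ single-input single-output components of equal state dimension.
Its dynamics is
\begin{equation}\label{eq:cluster}
 \dot{x}_i=A_ix_i+L_iv_i+B_iu_i,\quad y_i=C_ix_i,
\end{equation}
where the incoming interaction signals are $\col(v_i)=Mx$ with $x:=\col(x_i)$.

\begin{assum}\label{assum:id}
The components of the $i$th cluster have a common input matrix $b_i$ and a common output matrix $c_i$, so that $B_i=I_{r_i}\otimes b_i$ and $C_i=I_{r_i}\otimes c_i$ for $i=1,\ldots,N$.
\end{assum}

Each cluster receives a local input and one broadcast entry of the global input $\hat{u}_0=\col(\hat{u}_{0,i})$.
The global measurement lists the output sums of the clusters.
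Thus
\[
 u_i=\hat{u}_i+\mathbf{1}_{r_i}\hat{u}_{0,i},\quad y_0:=\col(\mathbf{1}_{r_i}^\T y_i).
\]
Let $P_1,\ldots,P_N$ be the block columns of the identity matrix for which $x=\sum_{i=1}^NP_ix_i$, and put
\[
 P_0:=\diag{\mathbf{1}_{r_i}\otimes I},\quad B_0:=\diag{b_i},\quad C_0:=\diag{c_i}.
\]
The synchronized states form the subspace $\im P_0$.
With $A:=\diag{A_i}+\diag{L_i}M$, the network becomes
\begin{equation}\label{eq:sys}
 \dot{x}=Ax+\sum_{i=0}^NP_iB_i\hat{u}_i,
\end{equation}
with outputs $y_i=C_iP_i^\T x$ for $i=0,\ldots,N$.

\subsection{Problem Formulation}

The theorems below serve the following design problem, posed in~\cite{Source}.

\begin{prob}\label{prob:1}
Find a set $\mathcal{K}_0$ of global subcontrollers and sets $\mathcal{K}_1,\ldots,\mathcal{K}_N$ of local subcontrollers such that~\eqref{eq:sys} is internally stabilized no matter which member is picked from each set.
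\end{prob}

\section{Hierarchical Model Decomposition via Residuals}
\label{sec:hier}

\subsection{Motivating Example Revisited}

Split the columns of $A$ in~\eqref{eq:ex} as in Sec.~\ref{subsec:ex}.
Collect the local parts in $\hat{A}_1,\hat{A}_2$ and the cluster values of the synchronized parts in $\hat{R}_1,\hat{R}_2$.
Let $\hat{A}_0$ describe the action of $A$ on synchronized vectors.
One such splitting is
\begin{equation}\label{eq:exdec}
\begin{gathered}
 \hat{A}_1=-2I_2,\quad \hat{A}_2=-3,\\
 \hat{R}_1=\begin{bmatrix}0&0\\1&1\end{bmatrix},\quad
 \hat{R}_2=\begin{bmatrix}1\\0\end{bmatrix},\quad
 \hat{A}_0=\begin{bmatrix}-2&1\\2&-3\end{bmatrix}.
\end{gathered}
\end{equation}
It satisfies $AP_i=P_i\hat{A}_i+P_0\hat{R}_i$ for $i=1,2$ and $AP_0=P_0\hat{A}_0$.
We shall see that, in general, a decomposition is the same thing as a splitting of this kind.

\subsection{Definition of Hierarchical Model Decomposition}

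\begin{defin}[Hierarchical Model Decomposition~\cite{Source}]\label{def:hier}
Let $\Xi$ be a cascade of the form
\begin{equation}\label{eq:hier}
 \left\{
 \begin{aligned}
 \dot{\xi}_i&=\hat{A}_i\xi_i+B_i\hat{u}_i,\quad i=1,\ldots,N,\\
 \dot{\xi}_0&=\hat{A}_0\xi_0+\textstyle\sum_{i=1}^N\hat{R}_i\xi_i+B_0\hat{u}_0,
 \end{aligned}
 \right.
\end{equation}
and let $z:=\sum_{i=0}^NP_i\xi_i$ be its superposed state.
We call $\Xi$ a hierarchical model decomposition of~\eqref{eq:sys} if, for all inputs and initial states, $x(0)=z(0)$ implies $x(t)=z(t)$ for all $t\geq0$.
\end{defin}

\subsection{Existence Condition and Implicit Representation}

The next two statements are Theorems~1 and~2 of~\cite{Source}.

\begin{theorem}[Existence Condition]\label{thm:ex}
Let Assumption~\ref{assum:id} hold.
The network~\eqref{eq:sys} has a hierarchical model decomposition if and only if
\begin{equation}\label{eq:excond}
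 \mathcal{R}(A,P_i)\subset\im P_i+\im P_0,\quad i=0,1,\ldots,N.
\end{equation}
\end{theorem}

The case $i=0$ reads $\mathcal{R}(A,P_0)\subset\im P_0$, which is listed as a separate condition in~\cite{Source}.

\begin{theorem}[Implicit Representation]\label{thm:rep}
Let Assumption~\ref{assum:id} hold.
The cascade~\eqref{eq:hier} is a hierarchical model decomposition of~\eqref{eq:sys} if and only if the residual matrices
\begin{equation}\label{eq:res}
\begin{aligned}
 \hat{F}_0&:=AP_0-P_0\hat{A}_0,\\
 \hat{F}_i&:=AP_i-P_i\hat{A}_i-P_0\hat{R}_i,\quad i=1,\ldots,N,
\end{aligned}
\end{equation}
are all zero.
\end{theorem}

We prove Theorem~\ref{thm:rep} first, by differentiating $z$.
Theorem~\ref{thm:ex} then involves no dynamics, because it only asks when the linear equations $\hat{F}_i=0$ can be solved.

\emph{Remark:}
The argument never recovers $\xi_i$ from $x$.
This is why the local models need no separate treatment.
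The pseudoinverse step in~\cite{Source} uses a left inverse of $P_0$, whereas $[P_i\ P_0]$ has no left inverse, since $\im P_i\cap\im P_0\neq\{0\}$.

\subsection{Controller Implementation}

Let $\hat{K}_0,\ldots,\hat{K}_N$ be finite-dimensional linear time-invariant controllers in state-space form, static or dynamic.
Each is designed for its own loop
\begin{equation}\label{eq:loops}
 \dot{\xi}_i=\hat{A}_i\xi_i+B_i\hat{u}_i,\quad \hat{u}_i=\hat{K}_i(C_i\xi_i),\quad i=0,\ldots,N.
\end{equation}
The signals $C_i\xi_i$ are not measured, so each controller needs a substitute.
For $i\geq1$ it is the output of
\begin{equation}\label{eq:obs}
 \Phi_i:\left\{
 \begin{aligned}
 \dot{\phi}_i&=\mathbf{A}_i\phi_i+\mathbf{B}_i\hat{u}_i+\mathbf{D}_i\hat{u}_0+\mathbf{E}_iy_i+\mathbf{G}_iv_i,\\
 \psi_i&=\mathbf{C}_i\phi_i+\mathbf{F}_iy_i.
 \end{aligned}
 \right.
\end{equation}
We call $\Phi_i$ a \emph{functional observer} of $C_i\xi_i$ if $\psi_i-C_i\xi_i\to0$ for all inputs and all initial states of $\Xi$ and $\Phi_i$, where $x=z$.
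The observers in~\cite[Theorem~3]{Source} have $\mathbf{G}_i=0$.
The extra term lets us cover Proposition~\ref{prop:obs} below as well.

For $i=0$ the substitute is the vector of cluster averages $\bar{y}_0:=\diag{r_j}^{-1}y_0$.
Since $C_0P_0^\T P_0=\diag{r_j}C_0$, the relation $x=z$ gives
\begin{equation}\label{eq:avg}
 \bar{y}_0=C_0\xi_0+\diag{r_j}^{-1}C_0P_0^\T\sum_{i=1}^NP_i\xi_i.
\end{equation}

\begin{theorem}[Stabilization through Functional Observers]\label{thm:stab}
Let Assumption~\ref{assum:id} hold, let $\Xi$ be a hierarchical model decomposition of~\eqref{eq:sys}, and let $\Phi_i$ be a functional observer of $C_i\xi_i$ for $i=1,\ldots,N$.
Suppose that the linear controllers $\hat{K}_i$ make the loops~\eqref{eq:loops} internally stable, and apply
\begin{equation}\label{eq:ctrl}
 \hat{u}_0=\hat{K}_0(\bar{y}_0),\quad \hat{u}_i=\hat{K}_i(\psi_i),\quad i=1,\ldots,N.
\end{equation}
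Then the following hold.
\begin{enumerate}
\item From every initial condition, $x$, the control inputs, and the states of all $\hat{K}_i$ tend to zero.
\item The whole closed loop, observer states included, is internally stable if and only if every pair $(\mathbf{C}_i,\mathbf{A}_i)$ is detectable.
In particular, it is internally stable if every $\mathbf{A}_i$ is Hurwitz.
\end{enumerate}
\end{theorem}

The reason is that each local loop is disturbed only by its estimation error, which vanishes.
The global loop is disturbed only by the local states, which then vanish too.

\emph{Remark:}
Theorem~\ref{thm:stab} adjusts~\cite[Theorem~3]{Source} in two ways.
First, that statement feeds $y_0$ to $\hat{K}_0$, and in this form it is false, as Sec.~\ref{subsec:scale} shows.
The correction is a fixed invertible scaling and excludes no design $\hat{K}_0$.
Second, the proof in~\cite{Source} takes $\mathbf{A}_i$ to be Hurwitz as part of the observer conditions.
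Part~2 contains that case, and part~1 needs no such condition.

It remains to exhibit an observer.
The following one is that of~\cite[Proposition~1]{Source}.

\begin{prop}\label{prop:obs}
Let Assumption~\ref{assum:id} hold, let $\Xi$ be a hierarchical model decomposition of~\eqref{eq:sys}, and let $A_i$ and $\hat{A}_i$ be Hurwitz for some $i\geq1$.
Put $w_i:=L_iv_i+P_i^\T P_0B_0\hat{u}_0$.
Then
\begin{equation}\label{eq:exobs}
 \left\{
 \begin{aligned}
 \dot{\phi}_i&=\hat{A}_i\phi_i+(A_i-\hat{A}_i)\hat{x}_i+w_i,\\
 \dot{\hat{x}}_i&=A_i\hat{x}_i+B_i\hat{u}_i+w_i,\\
 \psi_i&=y_i-C_i\phi_i
 \end{aligned}
 \right.
\end{equation}
is a functional observer of $C_i\xi_i$ with state $(\phi_i,\hat{x}_i)$ and a Hurwitz state matrix.
\end{prop}

Given a decomposition and detectable functional observers, Problem~\ref{prob:1} is now solved as in~\cite{Source}.
The set $\mathcal{K}_i$ consists of the implementations~\eqref{eq:ctrl} of all the controllers that stabilize the $i$th loop in~\eqref{eq:loops}.

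\section{Numerical Examples}
\label{sec:num}

Both examples use the network~\eqref{eq:ex} and the decomposition~\eqref{eq:exdec}, in which all $B_i$ and $C_i$ are identity matrices.
Because $\hat{A}_1$ and $\hat{A}_2$ are Hurwitz, the model copies
\begin{equation}\label{eq:copy}
 \dot{\phi}_i=\hat{A}_i\phi_i+\hat{u}_i,\quad \psi_i=\phi_i,\quad i=1,2,
\end{equation}
are functional observers.

\subsection{Scaling of the Global Measurement}
\label{subsec:scale}

Choose the static gains $\hat{K}_1=0$, $\hat{K}_2=0$, and $\hat{K}_0=\diag{1,0}$.
The local loops in~\eqref{eq:loops} are stable.
So is the global loop, since $\hat{A}_0+\hat{K}_0$ has trace $-4$ and determinant $1$.
Under the unscaled feedback $\hat{u}_0=\hat{K}_0y_0$, however, the state matrix of the network satisfies
\[
 (A+P_0\hat{K}_0P_0^\T)P_0=P_0\begin{bmatrix}0&1\\2&-3\end{bmatrix}.
\]
The last matrix has determinant $-2$ and hence a positive eigenvalue.
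The network is therefore unstable, so $\bar{y}_0$ cannot be replaced by $y_0$ in~\eqref{eq:ctrl}.

\subsection{Observers with Hidden Modes}

Append to the second observer in~\eqref{eq:copy} a state $\chi$ with $\dot{\chi}=a\chi+y_2$ that does not enter $\psi_2$.
The result is a functional observer for every real $a$.
For $a\geq0$ it is not detectable, so convergence of the estimates alone does not give internal stability.

For $a=-1$ its state matrix is Hurwitz, and Theorem~\ref{thm:stab} gives internal stability for all controllers that stabilize~\eqref{eq:loops}.
The proof in~\cite{Source} would require a matrix $U$ with
\[
 U\begin{bmatrix}\hat{A}_2&0\\\hat{R}_2&\hat{A}_0\end{bmatrix}-\mathbf{A}_2U=\mathbf{E}_2C_2\begin{bmatrix}I&P_2^\T P_0\end{bmatrix}.
\]
The row $\mu$ of $U$ that belongs to $\chi$ would then satisfy
\[
 \mu\begin{bmatrix}-2&0&0\\1&-1&1\\0&2&-2\end{bmatrix}=\begin{bmatrix}1&0&1\end{bmatrix},
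\]
and multiplying by $\col(0,1,1)$ gives $0=1$.
Thus the trajectory argument also covers observers for which the auxiliary matrix does not exist.

\section{Conclusion}
\label{sec:conc}

The existence condition and the implicit representation of hierarchical model decomposition both follow from one residual identity.
Once the global measurement is averaged, stabilization by linear subcontrollers and detectable functional observers follows from the fact that a stable linear system turns a vanishing input into a vanishing state.
Since the convergence argument uses little else about the design loops, a natural next step is to apply it to nonlinear subcontrollers.

\appendix[Proofs of Theorems]

\begin{proof}[Proof of Theorems~\ref{thm:ex} and~\ref{thm:rep}]
By~\eqref{eq:hier} and~\eqref{eq:res}, the superposed state of any cascade $\Xi$ satisfies
\[
 \dot{z}=Az+\sum_{i=0}^NP_iB_i\hat{u}_i-\sum_{i=0}^N\hat{F}_i\xi_i.
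\]
Solutions of~\eqref{eq:sys} are unique, so $\Xi$ is a decomposition if and only if $z$ always solves~\eqref{eq:sys}.
This means that the continuous signal $\sum_i\hat{F}_i\xi_i$ is zero along every trajectory.
The initial states $\xi_i(0)$ are arbitrary, so this holds if and only if every $\hat{F}_i$ is zero.
Theorem~\ref{thm:rep} follows.

Put $\mathcal{V}_i:=\im P_i+\im P_0$.
The equations $\hat{F}_i=0$ share no unknowns, and the $i$th one expresses each column of $AP_i$ as a combination of columns of $P_i$ and $P_0$.
Hence a decomposition exists if and only if
\begin{equation}\label{eq:onestep}
 \im AP_i\subset\mathcal{V}_i,\quad i=0,\ldots,N.
\end{equation}
Condition~\eqref{eq:excond} implies~\eqref{eq:onestep} because $\im AP_i\subset\mathcal{R}(A,P_i)$.
Conversely, \eqref{eq:onestep} gives $A\mathcal{V}_i=\im AP_i+\im AP_0\subset\mathcal{V}_i+\mathcal{V}_0=\mathcal{V}_i$.
So $\mathcal{V}_i$ is $A$-invariant and contains $\im P_i$, and it therefore contains $\mathcal{R}(A,P_i)$.
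Theorem~\ref{thm:ex} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
We use the following fact:
\begin{equation}\label{eq:cics}
 H\text{ Hurwitz},\quad \dot{q}=Hq+d,\quad d\to0\quad\Longrightarrow\quad q\to0.
\end{equation}
To see it, take $c,\lambda>0$ with $\|e^{Ht}\|\leq ce^{-\lambda t}$ for $t\geq0$.
Variation of constants gives, for $t\geq s$,
\[
 \|q(t)\|\leq ce^{-\lambda(t-s)}\|q(s)\|+\frac{c}{\lambda}\sup_{\tau\geq s}\|d(\tau)\|.
\]
Now let $t\to\infty$ and then $s\to\infty$.

\emph{Part 1.}
The signals $\bar{y}_0$ and $\psi_i$ depend only on states, so the closed loop is a well-defined linear system.
Fix one of its trajectories, and drive $\Xi$ with the resulting inputs from $\xi_0(0)=0$ and $\xi_i(0)=x_i(0)$, $i\geq1$.
Then $x=z$ by Definition~\ref{def:hier}.
Let $\kappa_i$ be the state of $\hat{K}_i$.

For $i\geq1$, the pair $(\xi_i,\kappa_i)$ obeys the stable loop~\eqref{eq:loops}, with the vanishing signal $\psi_i-C_i\xi_i$ added to the controller input.
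Hence $(\xi_i,\kappa_i)\to0$ by~\eqref{eq:cics}.
By~\eqref{eq:hier} and~\eqref{eq:avg}, the pair $(\xi_0,\kappa_0)$ obeys its stable loop~\eqref{eq:loops}, forced by a linear function of $\xi_1,\ldots,\xi_N$.
Hence it also tends to zero.
It follows that $x=z$, $\bar{y}_0$, all $\psi_i$, and all $\hat{u}_i$ tend to zero.

\emph{Part 2.}
Suppose that every $(\mathbf{C}_i,\mathbf{A}_i)$ is detectable, and choose $J_i$ so that $H_i:=\mathbf{A}_i-J_i\mathbf{C}_i$ is Hurwitz.
By~\eqref{eq:obs},
\[
 \dot{\phi}_i-H_i\phi_i=J_i(\psi_i-\mathbf{F}_iy_i)+\mathbf{B}_i\hat{u}_i+\mathbf{D}_i\hat{u}_0+\mathbf{E}_iy_i+\mathbf{G}_iv_i.
\]
The right-hand side tends to zero by part~1, so $\phi_i\to0$ by~\eqref{eq:cics}.
Thus every closed-loop trajectory tends to zero, which is internal stability.

If some $(\mathbf{C}_i,\mathbf{A}_i)$ is not detectable, then $\dot{\phi}_i=\mathbf{A}_i\phi_i$ has a solution that does not tend to zero and satisfies $\mathbf{C}_i\phi_i\equiv0$.
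With all other states zero, this is a trajectory of the closed loop, which is therefore not internally stable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:obs}]
Equation~\eqref{eq:cluster} reads $\dot{x}_i=A_ix_i+B_i\hat{u}_i+w_i$.
Put $\delta:=x_i-\hat{x}_i$ and $\eta:=\hat{x}_i-\phi_i-\xi_i$.
Then~\eqref{eq:hier} and~\eqref{eq:exobs} give
\[
 \dot{\delta}=A_i\delta,\quad \dot{\eta}=\hat{A}_i\eta,\quad \psi_i-C_i\xi_i=C_i(\delta+\eta),
\]
so the estimation error tends to zero.
The state matrix of~\eqref{eq:exobs} is block triangular with the Hurwitz diagonal blocks $\hat{A}_i$ and $A_i$.
\end{proof}

\end{document}
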